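# Mean Asymptotics of Extended Stochastic Complexity: A One-Observation Formula and Its Sharp Error

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the expectation of the extended stochastic complexity (ESC) for i.i.d. sources. We assume a compact convex parameter set, a nondegenerate interior optimum, and a Lipschitz condition with an integrable curvature bound $M$. Gotoh, Matsushima and Hirasawa stated a formula for this expectation within $o(1)$. We show that under their assumptions its error can exceed any given sublinear rate. We then replace its trace term by the scaled expected gain $T(n)$ from fitting a single observation. The new formula has error $o(1+\sup_{s\le n}T(s))$, and it yields a necessary and sufficient condition for the old one. If $E[M^p]<\infty$ with $1<p\le2$, the error is $o(1+n^{1+1/p-p})$. Hence it is $o(1)$ when $p$ is at least the golden ratio. For every smaller $p>1$ we prove a matching lower bound.

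**key words:** *extended stochastic complexity, mean convergence, Takeuchi's trace, heavy tails, lower bound*

## 1. Introduction

J. Rissanen's stochastic complexity (SC) [11] measures a data sequence by the codelength of a Bayes mixture. B.S. Clarke and A.R. Barron [3] evaluated its expectation within $o(1)$ for regular models containing the source. K. Yamanishi [16] introduced ESC, which allows a general loss, and gave upper bounds for it.

M. Gotoh, T. Matsushima and S. Hirasawa [4] gave an almost sure expansion of ESC. Under the same conditions they stated an expansion of its mean, whose constant term contains the trace from Takeuchi's information criterion [7], [12]. The same trace governs S. Watanabe's learning curves for regular misspecified models [14].

Passing to the mean requires uniform integrability. Sufficient conditions for this are known in the theory of estimators [2], [6], [9], [17]. They impose moment or large deviation bounds which make exceptional samples negligible. We know of no earlier necessary and sufficient condition, nor of a formula for the mean when these samples matter.

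In this paper we obtain both, for i.i.d. sources under Conditions 1 and 2 below. The loss may be nonconvex and need not be smooth. Theorem 1 replaces the trace by a function $T(n)$ defined by an expectation over one observation. Theorem 2 shows that the formula of [4] holds exactly when $T(n)$ tends to the trace term. The same condition characterizes the usual formulas for the training loss, excess risk and mean squared error of the minimum loss estimator. Theorem 3 bounds the error of the new formula under a moment condition. Theorem 4 gives lower bounds for the errors of both formulas. In particular, Theorem 4 of [4] is false as stated.

## 2. Preliminaries

### 2.1 Extended Stochastic Complexity

Let $Z,Z_1,Z_2,\dots$ be i.i.d., and let $L(z:\theta)\ge0$ be a measurable loss with parameter $\theta\in\Theta\subset\mathbb R^k$. For $\lambda>0$ and a prior density $\pi(\theta)$,

$$ESC(Z^n)=-\frac1\lambda\log\int_\Theta\exp\Big(-\lambda\sum_{i=1}^nL(Z_i:\theta)\Big)\pi(\theta)\,d\theta. \tag{1}$$

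We place the origin at the minimizer of $E[L(Z:\theta)]$ and write

$$u_z(\theta)=L(z:0)-L(z:\theta),\qquad R(\theta)=-E[u_Z(\theta)],$$

$$S_n(\theta)=\sum_{i=1}^nu_{Z_i}(\theta),\qquad G_n=\max_\Theta S_n=S_n(\hat\theta).$$

Thus $R$ is the excess risk, $\hat\theta$ is any measurable minimum loss estimator, and $G_n$ is the training loss saved by fitting. Put

$$g(z)=\nabla u_z(0),\quad H=\nabla^2R(0),\quad \Sigma=E[gg^T],\quad \tau=\tfrac12\mathrm{Tr}(\Sigma H^{-1}).$$

Define $\Gamma_n$ by

$$E[ESC(Z^n)]=nE[L(Z:0)]+\frac k{2\lambda}\log\frac n{2\pi}+\frac1\lambda\log\frac{\sqrt{\det(\lambda H)}}{\pi(0)}-\Gamma_n. \tag{2}$$

At the optimum, the matrices of [4] are $I^*=\lambda H$ and $J^*=\lambda^2\Sigma$. After restoring a missing factor $n$ in its first term, Theorem 4 of [4] asserts that

$$\Gamma_n\to\tau. \tag{3}$$

### 2.2 Gain from a Single Observation

For $s\ge0$, define

$$\varphi_s(z)=\max_{\theta\in\Theta}\{u_z(\theta)-sR(\theta)\},\qquad \psi(s)=E[\varphi_s(Z)],$$

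$$T(s)=s\psi(s),\qquad T^*(n)=1+\sup_{0\le s\le n}T(s). \tag{4}$$

The value $\varphi_s(z)$ is the gain from fitting one observation $z$ when $s$ others are represented by their expected loss. The function $T$ depends on neither $\lambda$ nor the prior.

We write $E[\,\cdot\,;F]$ for an expectation restricted to an event $F$. The letters $c,C$ denote positive constants independent of $n,z,\theta$.

## 3. Main Results: Analysis of the Mean of ESC

**Condition 1:** The prior density is bounded above and away from zero on $\Theta$, and is continuous at $0$.

**Condition 2:**

1. $\Theta$ is compact and convex, with $0$ in its interior. The expected loss is finite and has its unique minimum at $0$.
2. $R$ is twice continuously differentiable near $0$, and $H$ is positive definite.
3. $L(z:\cdot)$ is differentiable at $0$ for almost every $z$.
4. There are functions $A,M\ge0$ with $E[A^2]<\infty$ and $E[M]<\infty$ such that, for all $\theta,\theta'\in\Theta$,

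$$|L(z:\theta)-L(z:\theta')|\le\{A(z)+M(z)(|\theta|+|\theta'|)\}|\theta-\theta'|. \tag{5}$$

For convex $\Theta$, the assumptions of [4] imply these conditions, with $A=|g|$ and $M=\max_\theta\|\nabla^2L(z:\theta)\|$. Indeed, the uniform strong law for Hessians assumed there gives $M(Z_n)/n\to0$ a.s. The second Borel–Cantelli lemma then gives $E[M]<\infty$.

Condition 2 implies $|g|\le A$, $E[g]=0$ and $c_0|\theta|^2\le R(\theta)\le C|\theta|^2$ for some $c_0>0$. Replacing $A$ by $A+1$ and $M$ by a constant multiple, we assume from now on that

$$A\ge1,\qquad |u_z(\theta)|\le A(z)|\theta|+M(z)R(\theta). \tag{6}$$

**Example 1** (orthogonal regression): Let $Z=(X,Y)$ have independent components of mean zero, with $X$ bounded, $E[Y^2]=\sigma^2$ and $E[X^2]=\sigma^2+1$. Let

$$L(Z:\theta)=(Y\cos\theta-X\sin\theta)^2,\qquad\Theta=[-\pi/2,\pi/2].$$

Then $R(\theta)=\sin^2\theta$, $g=2XY$ and $\tau=\sigma^2(\sigma^2+1)$. Condition 2 holds with $M=C(X^2+Y^2)$, $C\ge2$. Put $x=Y^2-X^2-s$. Maximizing a quadratic form on the circle gives

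$$\varphi_s=\tfrac12\big(x+\sqrt{x^2+4X^2Y^2}\big),\qquad x_+\le\varphi_s\le x_++|XY|. \tag{7}$$

Up to a term free of $\theta$, this is the logarithmic loss of the Gaussian density proportional to $\exp\{-|z|^2/2-L(z:\theta)\}$. So the example also concerns ordinary SC. □

**Lemma 1:** Under Condition 2, $\psi$ is finite, convex and nonincreasing, and it tends to $0$. Moreover,

$$s\varphi_s(z)\to\tfrac12g(z)^TH^{-1}g(z)\quad\text{a.e. as }s\to\infty, \tag{8}$$

$$sE[\varphi_s;M\le t]\to\tau\quad\text{as }t\to\infty\text{ with }s\ge2t, \tag{9}$$

$$|n\psi((1+\epsilon)n)-T(n)|\le16|\epsilon|\,T^*(n)\quad\text{for }|\epsilon|\le1/2. \tag{10}$$

(Proof) As a function of $s$, $\varphi_s$ is a maximum of nonincreasing affine functions, and $0\le\varphi_s\le C(A+M)$. If $M\le s/2$, then (6) shows that $s\varphi_s\le CA^2$ and that the maximizer satisfies $|\theta|\le CA/s$. Also,

$$s\{u_z(h/s)-sR(h/s)\}\to g^Th-\tfrac12h^THh$$

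uniformly on bounded sets. This proves (8). Dominated convergence gives (9) and $\psi\to0$. By convexity, the slopes of $\psi$ on $[n/2,\infty)$ are at most $\psi(n/4)/(n/4)\le16T^*(n)/n^2$ in absolute value. This gives (10). □

The next lemma is the main device for the upper bound. It divides the restoring force $nR$ among the observations, using for each one a cap that does not depend on that observation.

**Lemma 2:** Let $m_i=m(Z_i)\ge0$ with $E[m]\le\epsilon$, and let $a>2\epsilon>0$. Define $b_i\in(0,an]$ by

$$b_i+\sum_{j\le n,\ j\ne i}\min(m_j,b_i)=an. \tag{11}$$

Then $b_i$ is independent of $Z_i$, and:

1. $\sum_{i\le n}\min(m_i,b_i)\le an$.
2. $P(b_1<(a-2\epsilon)n)\to0$.
3. $P(n/b_1>t)\le e^{1-(a-2\epsilon)t}$ for all $t>0$.

(Proof) The left side of (11) is continuous and strictly increasing in $b_i$, and does not involve $Z_i$.

Choose $i$ maximizing $\min(m_i,b_i)$. Then $\min(m_j,b_j)\le\min(m_j,b_i)$ for every $j$, so (11) gives the first claim. The second follows from $b_1\ge an-\sum_jm_j$ and the law of large numbers.

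If $b_1<n/t$, then $\sum_{j\ge2}\min(tm_j/n,1)>at-1$. Since $e^y\le1+2y$ on $[0,1]$, the exponential of this sum has mean at most $e^{2\epsilon t}$. Markov's inequality gives the third claim. □

We now state the general formula.

**Theorem 1:** Under Conditions 1 and 2,

$$\Gamma_n=T(n)+o(T^*(n)),\qquad E[G_n]=T(n)+o(T^*(n)). \tag{12}$$

(Proof) See Appendix A. □

**Theorem 2:** Under Conditions 1 and 2, the following are equivalent.

- (a) The mean formula (3) holds.
- (b) $E[G_n]\to\tau$.
- (c) $nE[R(\hat\theta)]\to\tau$.
- (d) $nE[|\hat\theta|^2]\to\mathrm{Tr}(H^{-1}\Sigma H^{-1})$.
- (e) $T(n)\to\tau$.

(Proof) See Appendix B. □

The error in (12) is $o(1)$ when $T$ is bounded. The next theorem shows that this accuracy can persist when $T$ grows like a power of $n$. Put

$$\kappa(p)=1+\frac1p-p,\qquad p_0=\frac{1+\sqrt5}2,$$

so that $\kappa(p_0)=0$.

**Theorem 3:** Assume Conditions 1 and 2, and $E[M^p]<\infty$ for some $1<p\le2$. Then $\Gamma_n=E[G_n]+o(1)$, and

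$$\Gamma_n=T(n)+o\big(1+n^{\kappa(p)}\big). \tag{13}$$

In particular, $\Gamma_n=T(n)+o(1)$ if $E[M^{p_0}]<\infty$.

(Proof) See Appendix C. □

The following lower bounds hold for every $\lambda>0$ and the uniform prior.

**Theorem 4:**

1. Let $a_n\ge1$ be nondecreasing with $a_n=o(n)$. There are a source and a loss with $k=1$, satisfying Condition 2 and all the assumptions of [4], such that
$$\limsup_n\frac{\Gamma_n-\tau}{a_n}=\infty.$$
2. Let $1<p<p_0$ and $0<\eta_n\to0$. There is a source in Example 1 with $E[M^p]<\infty$ such that
$$\limsup_n\frac{\Gamma_n-T(n)}{\eta_n\,n^{\kappa(p)}}=\infty,\qquad\limsup_n\frac{\Gamma_n}{1+T(n)}=\infty.$$

(Proof) See Appendix D. □

Part 1 is best possible, because Lemma 1 and Theorem 1 give $\Gamma_n=o(n)$. Part 2 shows that the rate in (13) is sharp for $p<p_0$, so the threshold $p_0$ cannot be lowered. It also shows that $T^*(n)$ in (12) cannot be replaced by $1+T(n)$.

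**Example 2:** In Example 1, Eqs. (7) and (9) with $t=s/2$ give

$$T(s)=\tau+sE[(Y^2-s)_+]+O\big(sE[|Y|;Y^2>cs]\big)+o(1).$$

Suppose $P(Y^2>y)\sim\gamma y^{-\alpha}$ with $\gamma>0$ and $1<\alpha\le2$. The $O$ term is then $O(s^{3/2-\alpha})$, and Theorem 1 gives

$$\Gamma_n-\tau\sim\frac{\gamma}{\alpha-1}\,n^{2-\alpha}. \tag{14}$$

For Student's law with four degrees of freedom, $\alpha=2$, $\gamma=6$ and $\tau=6$. Thus $\Gamma_n\to12$, twice the value in (3).

For Student's law with $2\alpha$ degrees of freedom, the tail approximation has relative error $O(1/y)$. If $p_0<\alpha\le2$, Theorem 3 shows that the two sides of (14) differ by $o(1)$.

If instead $P(Y^2>y)\sim\gamma y^{-2}\log y$, then $T(n)\sim\gamma\log n$. Hence

$$E[ESC(Z^n)]-nE[L(Z:0)]=\Big(\frac1{2\lambda}-\gamma+o(1)\Big)\log n. \tag{15}$$

The coefficient of $\log n$ can therefore be any number below $1/(2\lambda)$. □

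## 4. Discussion

Under our conditions, $ESC(Z^n)-\sum_iL(Z_i:0)$ equals $(k/2\lambda)\log n$ plus a term bounded in probability (Lemma 4 below). Nevertheless, (15) shows that its mean can tend to $-\infty$. A rare observation can move the minimizer far enough to save a large amount of loss. This mechanism differs from the anomalous learning curves in [15], where the Hessian is degenerate.

The proof in [4] exchanges limit and expectation through bounded convergence and a lemma quoted from [7]. Its conditions do not control these rare observations. Besides its numbered conditions, [4] assumes that the gradient of the loss has a finite second moment at every $\theta$. The heavy-tailed sources in Example 2 satisfy the numbered conditions but not this extra assumption. The source in Theorem 4(1) satisfies all of them.

By (9), condition (e) says that $nE[\varphi_n;M>n/2]\to0$. This confirms (3) in three common cases:

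- If the loss is convex in $\theta$, then $u_z(\theta)\le g^T\theta$, so $n\varphi_n\le CA^2$. This covers the linear regression examples of [4].
- If $L(Z:0)$ is bounded, then so is $\varphi_n$, and $nP(M>n/2)\to0$.
- If $E[M^2]<\infty$, the bound $\varphi_n\le C(A^2/n+M)$ suffices.

The idea that one large summand governs a heavy-tailed sum is classical [8]. So is the comparison of moments of a sum with those of its largest term [5]. Lemmas 3 and 4 adapt the standard treatment of Lipschitz losses (see [13], Theorem 5.23). The additional step is Lemma 2, which gives the exact coefficient of the one-observation term without regularity assumptions on the tails.

## 5. Conclusion

For i.i.d. sources under Conditions 1 and 2, we have expressed the mean of ESC through the one-observation function $T(n)$. We have characterized when it reduces to Takeuchi's trace term. We have also shown that the golden ratio is the least moment order of $M$ that guarantees an $o(1)$ error for the new formula. Dependent sources, noncompact parameter sets and the individual-sequence problem raised in [4] are not treated here.

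## Appendix A: Proof of Theorem 1

Fix $0<\epsilon\le1/12$. Unspecified constants may depend on $\epsilon$, and we let $n\to\infty$ before $\epsilon\to0$.

**Step 1: Decomposition of the loss.** Choose $K>0$ so that $m=(3/c_0)M\,1\{M>K\}$ satisfies $E[m]\le\epsilon$.

If $M(z)\le K$, put $v_z=u_z$. Otherwise put $v_z=u_z\circ\Pi_z$, where $\Pi_z$ is the projection onto the centered ball of radius $A(z)/M(z)$. This projection maps $\Theta$ into itself. In both cases $v_z(0)=0$, $\nabla v_z(0)=g(z)$, and $v_z$ is Lipschitz with constant $\ell(z)=3A(z)+C$.

The remainder $r_z=u_z-v_z$ vanishes unless $M>K$ and $A<M|\theta|$. Therefore (5) gives

$$|r_z|\le m(z)R,\qquad|r_z(\theta)-r_z(\theta')|\le5M(z)(|\theta|+|\theta'|)|\theta-\theta'|. \tag{A·1}$$

Extend $v_z$ to $\mathbb R^k$ by composing with the projection onto $\Theta$. Put $V_n=\sum_i(v_{Z_i}-E[v_Z])$. On $\Theta$,

$$S_n=V_n-nR+\sum_ir_{Z_i}-nE[r_Z],\qquad|E[r_Z]|\le\epsilon R. \tag{A·2}$$

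Define the nonnegative variables

$$U_n(a)=\max_\Theta(|V_n|-anR),\qquad Q_n(a)=\max_\Theta\Big(\sum_ir_{Z_i}-anR\Big),$$

$$W_n=\max_\Theta(S_n+nR/2).$$

By (A·2),

$$G_n\le U_n(\epsilon)+Q_n(1-2\epsilon), \tag{A·3}$$

$$G_n+nR(\hat\theta)/2\le W_n\le U_n(\epsilon)+Q_n(\tfrac12-2\epsilon). \tag{A·4}$$

The event $F_n=\{\sum_im_i\le2\epsilon n\}$ has probability tending to one. On it,

$$|S_n-V_n+nR|\le3\epsilon nR,\qquad W_n\le U_n(1/4). \tag{A·5}$$

**Step 2: The Lipschitz part.** Put $\zeta_n(h)=V_n(h/\sqrt n)$ and $\xi_n=n^{-1/2}\sum_ig(Z_i)$. For a function $f$ on $\mathbb R^k$, put

$$\|f\|_*=\sup_{h\ne h'}\frac{|f(h)-f(h')|}{|h-h'|^{1/2}(1+|h|+|h'|)}.$$

**Lemma 3:** The expectations $E\|\zeta_n\|_*$ are bounded. For each $a>0$, the sequence $U_n(a)$ is uniformly integrable. Finally, $\zeta_n(h)-\xi_n^Th\to0$ in probability, uniformly on bounded sets.

(Proof) We use Kolmogorov's criterion in its moment form ([10], Theorem I.2.1). Suppose a continuous process on a fixed cube satisfies $E|f(h)-f(h')|^q\le|h-h'|^q$ with $q>2k$. Then its $1/2$-Hölder constant has $L^q$ norm bounded in terms of $q$, $k$ and the cube.

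If the increment bound holds on $\mathbb R^k$, scaling gives the bound $C2^{j/2}$ on the ball of radius $2^j$. The sum of these Hölder constants over $j\ge0$, with weights $2^{1-j}$, dominates $\|f\|_*$. Let $e_i$ be independent fair signs, and let $w_i$ be fixed functions with Lipschitz constants $l_i$. Khintchine's inequality now gives

$$E\Big\|\sum_ie_iw_i\Big\|_*^q\le C_q\Big(\sum_il_i^2\Big)^{q/2}\qquad(q\ge1). \tag{A·6}$$

Put $\zeta_n^e(h)=\sum_ie_iv_{Z_i}(h/\sqrt n)$ and $\bar\ell^{\,2}=n^{-1}\sum_i\ell(Z_i)^2$. Symmetrization by an independent copy gives $E[\Phi(\zeta_n)]\le E[\Phi(2\zeta_n^e)]$ for nonnegative convex lower semicontinuous $\Phi$. Taking $\Phi=\|\cdot\|_*$ and using (A·6) proves the first claim.

For the second, let $\Psi(f)=\sup_h(|f(h)|-ac_0|h|^2)$. This functional is convex, and $U_n(a)\le\Psi(\zeta_n)$. If $f(0)=0$, then $\Psi(f)\le C(1+\|f\|_*^4)$. With $f_n(h)=\zeta_n^e(\bar\ell h)/\bar\ell^{\,2}$, we have

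$$\Psi(2\zeta_n^e)=\bar\ell^{\,2}\Psi(2f_n)\le C\bar\ell^{\,2}(1+\|f_n\|_*^4).$$

The averages $\bar\ell^{\,2}$ are uniformly integrable. By (A·6), the last factor has a uniformly bounded second moment conditional on the data. Hence the product is uniformly integrable. Symmetrization with $\Phi=(\Psi-t)_+$ transfers this property to $\Psi(\zeta_n)$.

For fixed $h$, the variable $\zeta_n(h)-\xi_n^Th$ is centered. Its variance is at most $E[(\sqrt n\,v_Z(h/\sqrt n)-g^Th)^2]$, which tends to zero by dominated convergence. The first claim makes the convergence uniform on bounded sets. □

Define

$$\Lambda_n=n^{k/2}\int_\Theta e^{\lambda(S_n(\theta)-G_n)}\pi(\theta)\,d\theta,\qquad\Lambda=\frac{(2\pi)^{k/2}\pi(0)}{\sqrt{\det(\lambda H)}}.$$

Equations (1) and (2) give

$$\Gamma_n=E[G_n]+\lambda^{-1}E[\log(\Lambda_n/\Lambda)]. \tag{A·7}$$

**Lemma 4:** In probability,

$$G_n-\tfrac12\xi_n^TH^{-1}\xi_n\to0,\qquad\sqrt n\,\hat\theta-H^{-1}\xi_n\to0,\qquad\Lambda_n\to\Lambda.$$

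(Proof) Since $\epsilon$ is arbitrary, (A·5) and Lemma 3 show that $S_n(h/\sqrt n)-\xi_n^Th+\frac12h^THh\to0$ in probability, uniformly on bounded sets. On $F_n$ we also have $S_n(h/\sqrt n)\le U_n(1/4)-c_0|h|^2/2$. As $G_n\ge0$, this makes $\sqrt n\,\hat\theta$ tight. It also makes the integral over large $|h|$ uniformly negligible in probability. Maximizing and integrating the quadratic approximation gives the claims. □

In particular, $G_n$ converges in law to a variable with mean $\tau$.

**Step 3: Upper bound for $E[G_n]$.** Let $\chi_s(z)=\max_\Theta(r_z-sR)$, which vanishes when $m(z)\le s$. Since $r=u-v$, for $0<\eta<1$ we have

$$\chi_s\le\Big(\varphi_{(1-\eta)s}+\frac{\ell^2}{4c_0\eta s}\Big)1\{m>s\}.$$

Taking $\eta=1/2$ shows that $sE[\chi_s]\le CT^*(n)$ for all $s\le n$. Applying (8) and Fatou's lemma on $\{m\le s\}$ also shows that

$$E[\chi_s]\le\psi((1-\eta)s)-\frac{\tau}{(1-\eta)s}+o(1/s). \tag{A·8}$$

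Let $2\epsilon<a\le1$, and take $b_i$ from Lemma 2. Whether $m_i\le b_i$ or not,

$$r_{Z_i}\le\chi_{b_i}(Z_i)+\min(m_i,b_i)R.$$

Lemma 2(1) therefore gives $Q_n(a)\le\sum_i\chi_{b_i}(Z_i)$. By the independence of $b_i$ and $Z_i$,

$$\begin{aligned}E[Q_n(a)]&\le nE[\chi_{(a-2\epsilon)n}]+CT^*(n)\,E[n/b_1;\ b_1<(a-2\epsilon)n]\\&=nE[\chi_{(a-2\epsilon)n}]+o(T^*(n)).\end{aligned} \tag{A·9}$$

The last step uses Lemma 2(2) and (3). With (A·4), this gives

$$E[W_n]=O(T^*(n)). \tag{A·10}$$

By (A·3), for every $t>0$,

$$G_n\le\min(G_n,t)+(U_n(\epsilon)-t)_++Q_n(1-2\epsilon).$$

Lemmas 3 and 4, followed by $t\to\infty$, give $E[G_n]\le\tau+E[Q_n(1-2\epsilon)]+o(1)$. Now apply (A·9), then (A·8) with $\eta=\epsilon$ and $s=(1-4\epsilon)n$, and finally (10). We obtain

$$E[G_n]\le n\psi((1-5\epsilon)n)+o(T^*(n))\le T(n)+(80\epsilon+o(1))T^*(n).$$

**Step 4: Lower bound for $E[G_n]$.** Fix $0<\delta\le1/2$. Put $\mathcal B_n=\{z:M(z)>\delta n\}$ and $\rho_n=P(Z\in\mathcal B_n)$, so that $\rho_n=o(1/n)$. Let $\nu$ count the indices $i\le n$ with $Z_i\in\mathcal B_n$.

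Since $P(\nu=0)\to1$, Lemma 4 and Fatou's lemma give $E[G_n;\nu=0]\ge\tau-o(1)$.

We have $E[M;\mathcal B_n]\to0$, and $E[A;\mathcal B_n]=o(n^{-1/2})$ by the Cauchy–Schwarz inequality. Hence (6) gives, for large $n$ and all $\theta$,

$$(n-1)E[u_Z(\theta)\mid Z\notin\mathcal B_n]\ge-(1+\epsilon)nR(\theta)-1.$$

On $\{\nu=1\}$, condition on the exceptional observation and use $E[\max]\ge\max E$. This gives

$$E[G_n;\nu=1]\ge n(1-\rho_n)^{n-1}E[\varphi_{(1+\epsilon)n}-1;\mathcal B_n].$$

By (9) and (10), the right side is at least $T(n)-\tau-(16\epsilon+o(1))T^*(n)$. We add the two contributions and let $\epsilon\to0$. Together with Step 3, this proves the second formula in (12).

**Step 5: From $G_n$ to ESC.** Put

$$N_n=2+W_n+\|\zeta_n\|_*+\frac1n\sum_iM(Z_i),\qquad\Delta_n=|\log(\Lambda_n/\Lambda)|.$$

Then $E[N_n]=O(T^*(n))$ by (A·10). We claim that

$$\Delta_n\le C\log N_n. \tag{A·11}$$

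First, $S_n-G_n\le\min(0,W_n-nR/2)$, so $\Lambda_n\le CN_n^{k/2}$.

For the other direction, put $\hat h=\sqrt n\,\hat\theta$. By (A·4), $|\hat h|^2\le CW_n$. The function $R$ is Lipschitz, and is twice continuously differentiable near its minimum. Thus $|R(\theta)-R(\theta')|\le C(|\theta|+|\theta'|)|\theta-\theta'|$. With (A·1) and (A·2), this gives

$$|S_n(h/\sqrt n)-G_n|\le CN_n^{3/2}|h-\hat h|^{1/2}$$

for $h\in\sqrt n\,\Theta$ with $|h-\hat h|\le1$. By convexity, the ball of radius $N_n^{-3}$ about $\hat h$ meets $\sqrt n\,\Theta$ in volume at least $cN_n^{-3k}$. Hence $\Lambda_n\ge cN_n^{-3k}$, which proves (A·11).

For $t\ge e$, it follows that

$$E[\Delta_n]\le E[\min(\Delta_n,C\log t)]+C\frac{\log t}{t}E[N_n].$$

The first term tends to zero by Lemma 4. Letting $t\to\infty$ gives $E[\Delta_n]=o(T^*(n))$. Equation (A·7) completes the proof. □

## Appendix B: Proof of Theorem 2

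For $n\le s\le n+1$, monotonicity of $\psi$ gives $\frac n{n+1}T(n+1)\le T(s)\le\frac{n+1}nT(n)$. So limits of $T$ along integers and along reals agree. Also, $T^*(n)\le2T(n)+C$ whenever $T(n)=\max_{1\le j\le n}T(j)$. If $T$ is unbounded, Theorem 1 therefore gives

$$\Gamma_n\sim E[G_n]\sim T(n)\to\infty\quad\text{along such }n. \tag{A·12}$$

Thus each of (a), (b) and (e) forces $T$ to be bounded. In that case Theorem 1 shows that they are equivalent.

By Lemma 4, $nR(\hat\theta)$ and $n|\hat\theta|^2$ converge in law to variables with the means stated in (c) and (d). They are nonnegative and comparable. Hence each of (c) and (d) is equivalent to uniform integrability of $nR(\hat\theta)$.

Assume (e). Then (A·8) gives $sE[\chi_s]\to0$, and (A·9) gives $E[Q_n(\frac12-2\epsilon)]\to0$. By (A·4) and Lemma 3, $nR(\hat\theta)$ is uniformly integrable.

Conversely, assume this uniform integrability. Let $D_i$ be the event that $Z_j\notin\mathcal B_n$ for all $j\ne i$ and

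$$-2nR-K'\le\sum_{j\ne i}u_{Z_j}\le K'\quad\text{on }\Theta.$$

It is independent of $Z_i$. By (A·5) and Lemma 3, we can fix $K'$ so that $P(D_i)\ge1/2$ for large $n$. On $D_i$,

$$\varphi_{2n}(Z_i)-K'\le G_n\le\varphi_{4n}(Z_i)+4nR(\hat\theta)+K'.$$

The events $D_i\cap\{Z_i\in\mathcal B_n\}$ are disjoint subsets of $\{\nu=1\}$, whose probability tends to zero. Therefore

$$0\le\frac n2E[\varphi_{2n}-\varphi_{4n};\mathcal B_n]\le4E[nR(\hat\theta);\nu=1]+2K'n\rho_n\to0.$$

With (9), this gives $\psi(2n)-\psi(4n)=(\tau/4+o(1))/n$. Summing over $n,2n,4n,\dots$ and using $\psi\to0$, we obtain $T(2n)\to\tau$. Monotonicity of $\psi$ gives (e). □

## Appendix C: Proof of Theorem 3

Fix $\epsilon=1/12$ and write $\kappa=\kappa(p)$. Now $\rho_n=o(n^{-p})$ for each fixed $\delta$.

The Lipschitz constant of $u_z$ on $\Theta$ is at most $C(A+M)$. Extend $u_z$ by projection onto $\Theta$. Symmetrization, (A·6) and $p\le2$ give

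$$E\max_\Theta|S_n+nR|\le CE\Big(\sum_i(A+M)(Z_i)^2\Big)^{1/2}\le Cn^{1/p}. \tag{A·13}$$

**Samples with $\nu=0$.** We use Bennett's inequality [1] in the following form. Let independent variables in $[0,y]$ have second moments summing to at most $w$. Then their sum exceeds its mean by $x>0$ with probability at most $(ew/(xy))^{x/y}$.

Apply this to $m_i1\{Z_i\notin\mathcal B_n\}$ with $y=3\delta n/c_0$, $w=ny^{2-p}E[m^p]$ and $x=\epsilon n$. The base is $O(n^{1-p})$, and the exponent is $\epsilon c_0/(3\delta)$. So we can fix $\delta$ small enough that

$$P(F_n^c,\ \nu=0)=O(n^{-6}). \tag{A·14}$$

On $\{\nu=0\}$, we have $G_n\le C\sum_iA(Z_i)+Cn^2$, and this bound has $L^2$ norm $O(n^2)$. Thus $E[G_n;F_n^c,\nu=0]\to0$. On $F_n$, we have $G_n\le U_n(1/4)$. Lemmas 3 and 4 now give $E[G_n;\nu=0]\to\tau$.

**Samples with $\nu\ge1$.** Write $1\{\nu\ge1\}=\nu-(\nu-1)_+$. We have

$$|G_n-\varphi_n(Z_1)|\le\max_\Theta\Big|\sum_{i\ge2}u_{Z_i}+nR\Big|.$$

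The right side is independent of $Z_1$. By (A·13) and (9),

$$E[\nu G_n]=nE[\varphi_n;\mathcal B_n]+O(n\rho_nn^{1/p})=T(n)-\tau+o(1+n^\kappa).$$

Similarly, $G_n\le\varphi_0(Z_1)+\varphi_0(Z_2)+\max_\Theta\sum_{i\ge3}u_{Z_i}$. Hence

$$E[(\nu-1)_+G_n]\le n^2E[G_n;Z_1,Z_2\in\mathcal B_n]\le Cn^2\rho_n\big(E[A+M;\mathcal B_n]+\rho_nn^{1/p}\big).$$

Hölder's inequality gives $E[A+M;\mathcal B_n]\le C\rho_n^{1-1/p}=o(n^{1-p})$. The last display is therefore $o(n^{3-2p})+o(n^\kappa)$. This is $o(n^\kappa)$, because $p+1/p\ge2$. Altogether,

$$E[G_n]=T(n)+o(1+n^\kappa).$$

**The integral.** By (A·5), $E[N_n;F_n]$ is bounded. Thus (A·11) makes $\Delta_n1_{F_n}$ uniformly integrable, and Lemma 4 gives $E[\Delta_n;F_n]\to0$.

Since $E[N_n]=O(n)$, we also have $E[\Delta_n^2]=O(\log^2n)$. By (A·14), $P(F_n^c)\le n\rho_n+O(n^{-6})=O(n^{1-p})$. The Cauchy–Schwarz inequality gives $E[\Delta_n;F_n^c]\to0$. Hence $\Gamma_n=E[G_n]+o(1)$ by (A·7). □

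## Appendix D: Proof of Theorem 4

**Part 1.** Let $\Theta=[-1,1]$. Choose smooth functions $0\le\beta_j\le1$, $j\ge1$, with disjoint supports in $[1/2,1]$, each attaining the value $1$. Put $d_j=2^{-j}/\|\beta_j\|_{C^2}$. Since $a_n=o(n)$, we can choose increasing integers $n_j$ with $n_jd_j\ge ja_{n_j}$. Put $w_j=2n_j+8$, $w_0=0$ and $\beta_0=0$.

Let $Z=(\omega,\iota)$, where $\omega$ is a fair sign independent of $\iota$. Let $P(\iota=j)=d_j/w_j$ for $j\ge1$, with the remaining mass at $0$. Define

$$L((\omega,j):\theta)=(\theta-\omega)^2+w_j(1-\beta_j(\theta))+\sum_{i\ge1}d_i\beta_i(\theta).$$

In the regression notation of [4], this is the absolute loss of the displayed function for the response $0$.

The loss is nonnegative and twice continuously differentiable, and its $C^2$ norm is integrable. So the uniform strong laws required in [4] hold. Also $R(\theta)=\theta^2$, so $I^*$ is a positive constant. At each fixed $\theta$, the derivative of the loss takes at most four values. Hence $J^*(\theta)$ is finite everywhere, and the central limit theorem holds at $0$. All assumptions are satisfied.

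Evaluating at a point where $\beta_j=1$ gives $\varphi_{n_j}(\omega,j)\ge w_j-4-n_j=w_j/2$. Therefore

$$T(n_j)\ge n_jd_j/2\ge ja_{n_j}/2.$$

Let $n_j'$ maximize $T$ over $\{1,\dots,n_j\}$. By (A·12), $\Gamma_{n_j'}\sim T(n_j')\ge ja_{n_j'}/2$. This proves Part 1.

**Part 2.** Write $\kappa=\kappa(p)>0$. For increasing integers $n_j$, put

$$\epsilon_j=2^{-j},\qquad y_j=\epsilon_jn_j^{1/p},\qquad q_j=\epsilon_jn_j^{-p}.$$

Let $Y$ be symmetric, with

$$P(Y^2=n_j)=q_j,\qquad P(Y^2=y_j)=1/n_j,$$

and the remaining mass at $Y^2=1$. Choose $n_j$ increasing so fast that these probabilities sum to less than one, $1<y_1<n_1<y_2<\cdots$, and

$$\epsilon_j\ge1/\log n_j,\qquad\eta_{n_j}\le\epsilon_j^3,\qquad E[Y^2;Y^2>n_j]\le1/n_j.$$

Let $X=\pm\sqrt{\sigma^2+1}$ with an independent fair sign, where $\sigma^2=E[Y^2]$. Since $E|Y|^{2p}\le1+\sum_j(\epsilon_j+\epsilon_j^p)$, we have $E[M^p]<\infty$.

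Take $n=n_j$ with $j$ large. Since $y_j=o(n)$, the event $M>n/2$ implies $Y^2\ge n$. If $Y^2=n$, then (7) gives $\varphi_n\le C\sqrt n$. In all cases $\varphi_n\le L(Z:0)=Y^2$. By (9),

$$T(n)\le C+Cn^{3/2}q_j=O(1+n^{3/2-p}). \tag{A·15}$$

Let $D$ be the event that exactly one $Y_i^2$ equals $n$ and exactly two equal $y_j$. Then

$$P(D)=n\binom{n-1}2\frac{q_j}{n^2}\Big(1-q_j-\frac1n\Big)^{n-3}\sim\frac{nq_j}{2e}.$$

Given $D$ and the three exceptional indices, each other $Y_i^2$ has mean at least $\sigma^2-nq_j-y_j/n$. Since $S_n(\pi/2)=\sum_iY_i^2-n(\sigma^2+1)$,

$$E[S_n(\pi/2)\mid D]\ge y_j-n^2q_j-3\sigma^2\sim y_j.$$

Here we used $2-p<1/p$. As $G_n\ge\max(0,S_n(\pi/2))$, it follows that

$$E[G_n]\ge c\,nq_jy_j=c\,\epsilon_j^2n^\kappa.$$

By Theorem 3, the same bound holds for $\Gamma_n$ with a smaller $c$. Since $\kappa>\max(0,3/2-p)$ and $\epsilon_j\ge1/\log n$, Eq. (A·15) gives $1+T(n)=o(\epsilon_j^2n^\kappa)$. Together with $\eta_{n_j}\le\epsilon_j^3$, this proves both assertions of Part 2. □
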